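# Groupwise Weak Rigidity and Local Exponential Stabilizability of Formations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the sensing graphs on which single-integrator agents can locally exponentially stabilize a generic formation shape at rest, without communication. A framework is called groupwise weakly rigid if every group of agents measures, through its distances and subtended angles, at least as many independent quantities as the shape of that group has degrees of freedom. For every directed or undirected graph and every generic target of $n\ge d+1$ agents in $\mathbb R^d$, $d\geq2$, this condition is necessary and sufficient for the existence of a stabilizing time-invariant $C^1$ distributed law. A static polynomial law then suffices, and for $d=2,3$ it runs in unaligned right-handed frames. For undirected graphs, an exact criterion for static frame-independent laws is obtained in every dimension and for every nondegenerate target. As consequences, every $d$-connected undirected graph can stabilize every generic shape in $\mathbb R^d$, and the least number of undirected links that can stabilize a generic shape in $\mathbb R^3$ is $\lceil(6n-9)/5\rceil$, whereas a rigid graph needs $3n-6$. A tetrahedral example illustrates the mechanism.

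## 1. Introduction

A basic design question in formation control is which agents must sense which others so that a team can hold a prescribed shape. If the agents share a compass and the orientation of the formation is prescribed, connectivity is enough [3]. The question is much harder when the orientation is free and no messages are exchanged.

For undirected sensing, the distance-based gradient law locally stabilizes every infinitesimally rigid framework [2, 3], and more general gradient designs lead to clique rigidity [9]. For directed sensing, Yu et al. [4] and Summers et al. [5] found stabilizing gain matrices for minimally persistent planar formations by proving that suitable principal minors do not vanish. Similar minor arguments underlie the laws of Lin et al. [7, 8], which fix a shape up to similarity or affine maps. Recently, Theran et al. [6] gave a spectral stability test for the directed distance-based law and a combinatorial characterization for acyclic graphs. They also showed that persistence is neither necessary nor sufficient for that law. Zhao et al. [10] stabilized planar formations almost globally on all connected graphs, using messages between neighbors. These works treat particular control architectures. They do not decide whether a given sensing graph admits any communication-free law at all.

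Jing, Zhang, Lee and Wang [1] observed that an agent also measures the angles between its neighbors, and developed weak rigidity to exploit this. They proposed a non-gradient law for sensing graphs that are only weakly rigid, and proved its stability provided that a suitable block diagonal gain matrix exists. Their experiments suggested that one always does, and they left this open.

The present paper decides the underlying existence question for all time-invariant $C^1$ laws at once. Weak rigidity asks that the whole team measure enough to determine its shape. The right condition turns out to ask the same count of every group of agents. Its necessity expresses the absence of a decentralized fixed mode at zero [11, 12]. The difficulty is sufficiency, because absence of fixed modes does not in general give static stabilizability. For example, a $2\times2$ matrix with zero diagonal can be nonsingular but is never Hurwitz.

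Throughout, stabilization means local exponential stabilization of a shape at rest by a time-invariant $C^1$ law without communication. The contributions are the following.

(i) For every directed graph and generic target in every dimension, stabilization is possible if and only if the framework is groupwise weakly rigid. Static polynomial laws suffice, so controller memory does not enlarge the class of graphs. The law can be made independent of the agents' right-handed frames if $d\le3$, or if no agent has between $1$ and $d-2$ neighbors (Theorem 4.3).

(ii) For undirected graphs, genericity is replaced by an explicit nondegeneracy condition. Static frame-independent laws, with or without a common handedness, are then characterized in every dimension (Theorem 4.4).

(iii) For generic targets, every $d$-connected undirected graph admits a stabilizing law, and $d$ cannot be lowered. For comparison, the connectivity that guarantees rigidity is $d(d+1)$ [21]. In $\mathbb R^3$ the minimum number of undirected links is exactly $\lceil(6n-9)/5\rceil$ (Corollary 4.5).

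(iv) The gain matrix of [1] need not exist. For nondegenerate undirected planar frameworks and almost every positive definite weighting of the local errors, it exists exactly under groupwise weak rigidity (Corollary 4.6).

The passage from nested minors to gains is classical [13] and is used as in [4, 5, 7, 8]. The main new step is Theorem 3.4, which produces such minors without any structural assumption on the graph.

Section 2 collects background. Section 3 develops groupwise weak rigidity, and Section 4 applies it to formation control. Section 5 gives an example, and Section 6 concludes.

*Notations:* We fix $d\ge2$ and $n\ge d+1$, and put $D=d(d+1)/2$ and $N=nd-D$. The sensing graph $\mathcal G=(\mathcal V,\mathcal E)$ is a loopless directed graph on $\mathcal V=\{1,\dots,n\}$. Agent $i$ senses its out-neighbors $\mathcal N_i$, called its neighbors, and its *view* is $W_i=\mathcal N_i\cup\{i\}$. The graph is undirected if sensing is mutual, and two opposite arcs then count as one link. We write $e_{ij}=p_i-p_j$. For a vector $c$, $c(S)=\sum_{i\in S}c_i$. For subspaces $L_i$, $L(S)=\sum_{i\in S}L_i$. The $i$th unit vector is $\mathbf 1_i$.

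## 2. Preliminaries

### 2.1. Rigidity and weak rigidity

A configuration $p\in\mathbb R^{nd}$ is *generic* if its coordinates are algebraically independent over $\mathbb Q$. A framework $(\mathcal G,p)$ is *nondegenerate* if its points are distinct and affinely span $\mathbb R^d$, and the points of each view either are affinely independent or affinely span $\mathbb R^d$. Generic frameworks are nondegenerate. All frameworks $(\mathcal G,p)$ below are assumed nondegenerate.

The trivial motions form the $D$-dimensional space
$$\mathcal T=\{(Ap_i+t)_{i\in\mathcal V}:A^T=-A,\ t\in\mathbb R^d\}.$$
For a pair $\pi=\{x,y\}$ of vertices, the corresponding row of the rigidity matrix is the functional
$$\rho_\pi(p)v=(p_x-p_y)^T(v_x-v_y).$$
It is bilinear in $p$ and $v$, and it vanishes on $\mathcal T$.

Agent $i$ can evaluate its own part of the weak rigidity function of [1], namely
$$r_i(p)=(e_{ij}^Te_{ik})_{j,k\in\mathcal N_i,\ j\le k}.$$
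Let $R_i=\partial r_i/\partial p$, and let $L_i$ be its row space. The law of cosines gives
$$L_i=\operatorname{span}\{\rho_\pi(p):\pi\subseteq W_i\}.$$
Infinitesimal weak rigidity means $\dim L(\mathcal V)=N$.

A complete framework on an affinely independent or affinely spanning set is infinitesimally rigid. Hence:

**(R)** If $L_i$ annihilates $v$, then $v$ agrees on $W_i$ with a trivial motion.

### 2.2. Independent representatives and diagonal scaling

We use the theorems of Rado and Edmonds in their linear form; see [16].

**Lemma 2.1.** (i) *Let subspaces $L_i$ with finite spanning sets and integers $c_i\ge0$ be given. One can choose $c_i$ vectors from the $i$th spanning set, all jointly independent, if and only if $\dim L(S)\ge c(S)$ for every $S$.*

(ii) *Let $(b_t,l_t)$ be finitely many pairs of vectors from two vector spaces. The largest size of an index set on which both the $b_t$ and the $l_t$ are independent is*
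$$\min_X\big(\operatorname{rank}\{l_t:t\in X\}+\operatorname{rank}\{b_t:t\notin X\}\big).$$

**Lemma 2.2** ([13]). *If all leading principal minors of a real matrix $M$ are nonzero, there is a real diagonal matrix $\kappa$ such that $M\kappa$ has distinct positive eigenvalues.*

*Proof.* Choose all entries of $\kappa$ except the last by induction. If the last entry is zero, the eigenvalues are distinct, one is zero, and the others are positive. A small nonzero last entry keeps them real and distinct. Choose its sign so that the determinant is positive. ∎

## 3. Groupwise weak rigidity

### 3.1. Definitions

Let $\mathcal B=(B_i)$ be a family of subspaces of $\mathbb R^d$, describing the directions in which the agents may move. We identify $B_i$ with a subspace of the $i$th block of $\mathbb R^{nd}$. Three families will occur:

- the *free* family, with $B_i=\mathbb R^d$;
- $\mathcal B^{O}$, with $B_i=\operatorname{span}\{e_{ij}:j\in\mathcal N_i\}$;
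- $\mathcal B^{SO}$, which equals $\mathcal B^O$ except that $B_i=\mathbb R^d$ whenever $|\mathcal N_i|\ge d-1$.

**Definition 3.1.** A framework is *groupwise weakly rigid for $\mathcal B$* if
$$\dim L(S)\ \ge\ nd-\dim\big(\mathcal T+B(\mathcal V\setminus S)\big)\qquad\text{for every }S\subseteq\mathcal V.\tag{1}$$
When no family is named, the free one is meant.

The right side counts the shape variables that only the agents of $S$ can change. For the free family it equals $d|S|-\dim(\mathcal T|_S)$. Thus a generic framework is groupwise weakly rigid exactly when, for every $S$,
$$\dim L(S)\ \ge\ \begin{cases}d|S|-D,&|S|\ge d,\\[2pt] \binom{|S|}2,&|S|<d.\end{cases}\tag{2}$$
The case $S=\mathcal V$ is infinitesimal weak rigidity.

A *channel* of agent $i$ is a pair $(b,l)\in B_i\times L_i$, consisting of a direction of motion and a measured quantity. A list of channels $(b_\alpha,l_\alpha)$ has the matrix $M=[l_\alpha b_\beta]$. A vector $c\in\mathbb Z_{\ge0}^n$ is *feasible* if some list with $c_i$ channels of each agent $i$ has a nonsingular matrix. The zero vector is feasible.

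**Lemma 3.2.** *If (1) holds, there is a feasible $c$ with $c(\mathcal V)=N$.*

*Proof.* Fix bases of all $B_i$ and $L_i$. Apply Lemma 2.1(ii) to the channels formed from basis vectors, taking the vectors $b$ modulo $\mathcal T$.

Given $X$, let $S$ consist of the agents $i$ with $L_i\subseteq\operatorname{span}\{l_t:t\in X\}$. If $i\notin S$, some basis vector $l$ of $L_i$ is outside this span, so all channels $(b,l)$ of agent $i$ lie outside $X$. The sum of the two ranks is therefore at least
$$\dim L(S)+\dim(\mathcal T+B(\mathcal V\setminus S))-D\ge N.$$
We obtain $N$ channels whose directions form a basis of $\mathbb R^{nd}/\mathcal T$ and whose functionals form a basis of its dual. Their matrix is nonsingular. ∎

### 3.2. Deleting a channel

We shall show that a feasible vector can always be lowered by one. For directed graphs this rests on the following property of generic frameworks. Informally, if the bar $\{j,a\}$ is not needed to hold $j$, then every bar needed to hold $j$ is also needed to hold $a$. The proof moves the configuration while preserving a stress, a device familiar from generic global rigidity [14, 15].

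**Lemma 3.3.** *Let $p$ be generic, and let $C=\bigoplus_iC_i$, where each $C_i\subseteq\mathbb R^d$ has a rational basis. Suppose that the functionals $\rho_\pi(p)|_C$, $\pi\in\Pi$, form a basis of $C^*$, and let $(v^\pi)$ be the dual basis of $C$. If $\pi_0=\{j,a\}\in\Pi$ and $v^{\pi_0}_j=0$, then for every $\pi\in\Pi$,*
$$v^\pi_j\ne0\quad\Longrightarrow\quad v^\pi_a\ne0.$$

*Proof.* For $q$ near $p$, the functionals $\rho_\pi(q)|_C$ still form a basis. Let $w_\pi(q)\in\mathbb R^d$ be the $j$th block of the corresponding dual vector. These are rational functions of $q$ over $\mathbb Q$, uniquely determined by
$$v_j=\sum_\pi w_\pi(q)\,\rho_\pi(q)v\qquad(v\in C).\tag{3}$$
Since $w_{\pi_0}(p)=0$ and $p$ is generic, $w_{\pi_0}$ vanishes identically.

Put $u=v^{\pi_0}$. Then $u_j=0$, and $u_a\neq0$ because $\rho_{\pi_0}(p)u=1$. Set $v=u$ in (3) and differentiate at $q=p$ in an arbitrary direction $h$. The terms containing derivatives of the $w_\pi$ reduce to the derivative of $w_{\pi_0}$, which is zero. Hence
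$$\sum_\pi w_\pi(p)\,\rho_\pi(h)u=0\qquad(h\in\mathbb R^{nd}).\tag{4}$$

Let $A$ be a small $d\times d$ matrix, acting on each block. We have $\rho_\pi(Au)v=\rho_\pi(A^Tv)u$. By (4), the coefficients $w_\pi(p)$ therefore satisfy (3) also at $q=p+Au$. Uniqueness gives $w_\pi(p+Au)=w_\pi(p)$, so at this $q$,
$$w_\pi(q)^T(q_j-q_a)=w_\pi(p)^T(p_j-p_a)-w_\pi(p)^TAu_a.$$

If $v_j^\pi=w_\pi(p)\ne0$, the right side is not constant in $A$. The rational function on the left is then not identically zero, so it is nonzero at the generic point $p$. Also $\pi\ne\pi_0$, so $\rho_{\pi_0}(p)v^\pi=0$. It follows that
$$(p_j-p_a)^Tv_a^\pi=(p_j-p_a)^Tv_j^\pi\ne0.\qquad∎$$

**Theorem 3.4.** *Assume one of the following:*

(a) *$p$ is generic and $\mathcal B$ is free;*

(b) *$\mathcal G$ is undirected and $\mathcal B$ is any of the three families.*

*If $c\ne0$ is feasible, then $c-\mathbf 1_i$ is feasible for some $i$ with $c_i>0$.*

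*Proof.* Take a list witnessing feasibility. Perturb its directions so that $b^Te_{ij}\neq0$ whenever $b$ is a direction of agent $i$ and $i,j$ are joined by an arc in either sense. This is possible because $e_{ij}\in B_i$ in both cases. In case (a), take the directions rational.

Let $C_i$ be the span of the directions of agent $i$, and put $C=\bigoplus_i C_i$ and $I=\{i:c_i>0\}$. From now on all functionals are restricted to $C$. For $S\subseteq I$, write $\bar L(S)$ for the restriction of $L(S)$. Feasibility gives $\dim\bar L(S)\ge c(S)$.

By Lemma 2.1(i), each $i\in I$ can choose $c_i$ pairs in $W_i$ so that all chosen rows form a basis of $C^*$. Call such a choice an *allocation*, and say that $i$ *owns* its pairs.

*Step 1: tight sets.* Call $S\subseteq I$ *tight* if $\dim\bar L(S)=c(S)$. For any allocation, this means that $\bar L(S)$ is spanned by the rows owned by $S$. Hence unions and intersections of tight sets are tight, and
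$$\bar L(S)\cap\bar L(S')=\bar L(S\cap S')\qquad(S,S'\text{ tight}).\tag{5}$$
Both $\varnothing$ and $I$ are tight.

For $i\in I$, let $P_i\subseteq C^*$ consist of the functionals that depend only on the block $v_i$. Define

- $Z(i)$, the largest tight set not containing $i$;
- $F(i)$, the smallest tight set $S$ with $P_i\subseteq\bar L(S)$, which exists by (5).

Some agent of $F(i)$ has $i$ in its view, since otherwise $\bar L(F(i))$ would vanish on $C_i$.

We shall use the following observation twice.

**(∗)** If $\varphi\in C^*\setminus\bar L(Z(i))$, the agents can choose pairs in their views, with counts $c-\mathbf 1_i$, whose rows together with $\varphi$ form a basis of $C^*$.

To see this, apply Lemma 2.1(i) in $C^*/\mathbb R\varphi$. Passing to the quotient lowers $\dim\bar L(S)$ by at most one, which is harmless if $i\in S$ or if $S$ is not tight. In the remaining case $S\subseteq Z(i)$, and the dimension does not drop.

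*Step 2: it suffices to find $i$ with $i\in F(i)$.* For such an $i$ there is $\varphi\in P_i\setminus\bar L(Z(i))$. Its kernel is obtained from $C$ by replacing $C_i$ with a hyperplane of $C_i$. The rows given by (∗) restrict to a basis of the dual of this kernel. Thus $c-\mathbf 1_i$ is feasible.

Suppose from now on that $i\notin F(i)$ for every $i\in I$.

*Step 3: case (b).* Take a minimal nonempty tight set $Y$ and a vertex $a\in Y$. The tight set $Y\cap F(a)$ omits $a$, so it is empty. Choose $j\in F(a)$ with $a\in W_j$. Since sensing is mutual, the pair $\{j,a\}$ lies in both $W_j$ and $W_a$. Its row is nonzero on $C_a$ and belongs to $\bar L(Y)\cap\bar L(F(a))$. This contradicts (5).

*Step 4: case (a).* Choose $a\in I$ with $F(a)$ minimal under inclusion. Among the tight subsets of $F(a)$ that contain an agent with $a$ in its view, choose a minimal one, $Y$. Let $j\in Y$ be such an agent. Then $j\ne a$, because $a\notin F(a)$. Put $\pi_0=\{j,a\}$.

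We claim that $\rho_{\pi_0}\notin\bar L(Z(j))$. Otherwise (5) would put this row in $\bar L(Y\cap Z(j))$. By the minimality of $Y$, no agent of $Y\cap Z(j)$ has $a$ in its view. The row would then vanish on $C_a$, contrary to the choice of directions.

By (∗), there is thus an allocation in which $j$ owns $\pi_0$. Let $(v^\pi)$ be its dual basis. Every $\varphi\in C^*$ equals $\sum_\pi\varphi(v^\pi)\rho_\pi$. Consequently, for $x\in I$, the set $F(x)$ is the smallest tight set containing the owners of all $\pi$ with $v^\pi_x\ne0$.

Since $j\notin F(j)$, we have $v_j^{\pi_0}=0$. Lemma 3.3 now gives $F(j)\subseteq F(a)$. But $j\in F(a)\setminus F(j)$, which contradicts the choice of $a$. ∎

### 3.3. Nested minors and frame-independent directions

In $\mathbb R^3$, the family $\mathcal B^{SO}$ confines an agent with one neighbor to its line of sight. The next lemma shows that this costs nothing. It uses the classical projective invariance of infinitesimal rigidity.

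**Lemma 3.5.** *Let $(\mathcal G,p)$ be generic and groupwise weakly rigid in $\mathbb R^3$. Every vector that is feasible for the free family is feasible for $\mathcal B^{SO}$.*

*Proof.* Let $c$ be feasible. Agents without neighbors have $c_i=0$, and agents with one neighbor have $c_i\le1$. Let $U$ consist of the agents with one neighbor and $c_i=1$, and denote that neighbor by $x(i)$. From (2), $|U|\ge3|U|-6$, so $|U|\le3$. No two agents of $U$ sense each other, since their rows would be proportional.

By multilinearity we may take the functionals to be rows of pairs. Then
$$\Phi(q,b)=\det[\rho_{\pi_\alpha}(q)b_\beta]$$
is a nonzero integer polynomial. Write $e_i=q_i-q_{x(i)}$. Let $\Sigma$ be the set of $(q,b)$ such that, for each $i\in U$, $e_i\neq0$ and the direction $b_i$ is a multiple of $e_i$. Since $p$ is generic, it suffices to show that $\Phi$ does not vanish on all of $\Sigma$.

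The zero set of $\Phi$ is invariant under the following two transformations, where $b$ denotes any direction of agent $i$:
$$(q_i,b)\mapsto(Aq_i,\ A^{-T}b),\qquad (q_i,b)\mapsto\Big(\frac{q_i}{1+h^Tq_i},\ b+(q_i^Tb)h\Big).$$
The first leaves the matrix unchanged. The second divides the row $\{x,y\}$ by $(1+h^Tq_x)(1+h^Tq_y)$ and multiplies each column of agent $i$ by $1+h^Tq_i$. It is therefore enough to show that the images of $\Sigma$ under compositions of these maps contain an open set.

Differentiate at $A=I$, $h=0$ and $b_i=e_i$. Modulo $e_i$, the variation of $b_i-e_i$ is
$$(Q+hq_i^T+q_ih^T)e_i,$$
where the symmetric matrix $Q$ and the vector $h$ are arbitrary. By the submersion theorem, we need one $q$ for which these variations fill $\bigoplus_{i\in U}\mathbb R^3/\mathbb Re_i$. Dually, with $H_i=z_ie_i^T+e_iz_i^T$, the system
$$z_i^Te_i=0\ \ (i\in U),\qquad\sum_{i\in U}H_i=0,\qquad\sum_{i\in U}H_iq_i=0\tag{6}$$
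must have only the zero solution. Adding fictitious isolated arcs if necessary, assume $U=\{1,2,3\}$. The arcs $i\to x(i)$ form either a forest or a directed triangle.

*Forest.* Number the agents so that $2$ is not the head of one of these arcs. Put the roots at the origin. Choose a basis $e_1,e_2,e_3$ with all mutual inner products equal to $1$, with $\|e_1\|^2=\|e_3\|^2=2$ and $\|e_2\|^2=\tau>1$.

The second equation in (6) says that the coefficients of $z_1,z_2,z_3$ in this basis form a skew-symmetric matrix. The first then gives
$$z_1=t(e_2-e_3),\quad z_2=t(e_3-e_1),\quad z_3=t(e_1-e_2).$$
The coefficient of $e_1$ in the third equation is
$$t\big((e_2-e_3)^Tq_1-e_2^Tq_2+e_3^Tq_3\big).$$
Each $q_i$ is the sum of the edge vectors on its path to the root, and $e_2$ occurs only in $q_2$. The bracket is thus $-\tau$ plus a constant. For large $\tau$ this forces $t=0$.

*Triangle.* Take $q_1=0$, $q_2=(1,0,0)$ and $q_3=(0,1,0)$, with arcs $1\to2\to3\to1$. The first equation gives
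$$z_1=(0,a_1,\nu_1),\quad z_2=(a_2,a_2,\nu_2),\quad z_3=(a_3,0,\nu_3).$$
The second gives $a_2=0$, $a_1=a_3$ and $\nu_1=\nu_2=\nu_3$. The third reduces to $z_2+z_3=0$. Hence all $z_i$ vanish. ∎

**Theorem 3.6.** *There is a list of $N$ channels for $\mathcal B$ whose matrix has all leading principal minors nonzero in each of the following cases:*

(a) *$(\mathcal G,p)$ is generic and groupwise weakly rigid, and $\mathcal B$ is free;*

(b) *$(\mathcal G,p)$ is as in (a) and $\mathcal B=\mathcal B^{SO}$, provided that $d\le3$ or no agent has between $1$ and $d-2$ neighbors;*

(c) *$\mathcal G$ is undirected, $\mathcal B$ is any of the three families, and $(\mathcal G,p)$ is groupwise weakly rigid for $\mathcal B$.*

*Proof.* In cases (a) and (c), Lemma 3.2 and Theorem 3.4 give agents $i_1,\dots,i_N$, with repetitions, such that $\mathbf 1_{i_1}+\dots+\mathbf 1_{i_k}$ is feasible for every $k$. The sequence of case (a) also works in case (b). For $d=3$ this is Lemma 3.5. Otherwise every agent that has a channel has $B_i=\mathbb R^d$.

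Each leading principal minor is therefore a nonzero polynomial on $\prod_\alpha(B_{i_\alpha}\times L_{i_\alpha})$. At almost every point of this space, none of them vanishes. ∎

### 3.4. Graphical conditions

We first give a sharp connectivity condition. The proof uses convex embeddings, in the way they were used for affine rigidity in [18].

**Theorem 3.7.** *Every generic framework in $\mathbb R^d$ on a $d$-connected undirected graph is groupwise weakly rigid. This fails for some $(d-1)$-connected graphs that are infinitesimally weakly rigid.*

*Proof.* Each view has at least $d+1$ points, so $\dim L_i\ge D$. This settles (2) for $|S|\le d$. For larger $S$, it suffices to show that the vectors $v$ supported on $S$ and annihilated by $L(S)$ form a space of dimension at most $D$.

For a configuration $q$, consider the linear system
$$v_j=A_iq_j+t_i\quad(i\in S,\ j\in W_i),\qquad v_j=0\quad(j\notin S),\tag{7}$$
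whose unknowns are $v$, vectors $t_i$ and skew-symmetric matrices $A_i$. By (R), its solutions at $q=p$ project onto the space in question. The solution space has its least dimension at generic $q$, so it is enough to bound that dimension at one $q$.

Choose a set $X$ of $d$ vertices that contains, or is contained in, $\mathcal V\setminus S$. By the theorem of Linial, Lovász and Wigderson [17], $d$-connectivity gives a configuration $q$ in the hyperplane $\mathbb R^{d-1}\times\{0\}$ with two properties. Any $d$ of its points are affinely independent, and each $i\notin X$ is a convex combination $q_i=\sum_jw_{ij}q_j$ of its neighbors.

Every view affinely spans the hyperplane. A skew-symmetric matrix of rank at most one is zero, so $v$ determines all $A_i$ and $t_i$. Moreover, (7) implies
$$v_i=\sum_jw_{ij}v_j\qquad(i\in S\setminus X).$$

A function that satisfies these averaging relations on $S\setminus X$ and vanishes elsewhere is zero. Indeed, suppose that one of its coordinates has a positive maximum. The set of maximizers is closed under passing to neighbors of positive weight. Each of its points $q_i$ is then a convex combination of its other points, which is impossible at an extreme point. Negative minima are excluded in the same way.

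If $X\subseteq\mathcal V\setminus S$, this gives $v=0$. If $X\supseteq\mathcal V\setminus S$, apply it to $v$ minus the affine function on the hyperplane that interpolates $v$ on $X$. Then $v$ is affine in $q$. It agrees with a trivial motion on a view, which spans the hyperplane, so it is trivial. In both cases the dimension is at most $D$.

For the second assertion take $K_{d-1,m}$ with $m>d^2-d+1$. Every pair lies in a view, so the framework is infinitesimally weakly rigid. The side $S$ of size $m$, however, has
$$\dim L(S)\le\tbinom{d-1}2+(d-1)m<dm-D.\qquad∎$$

In three dimensions, still sparser graphs are possible.

**Theorem 3.8.** *For $n\ge4$, the least number of links of an undirected graph whose generic frameworks in $\mathbb R^3$ are groupwise weakly rigid is $\lceil(6n-9)/5\rceil$.*

*Proof.* (Lower bound) Let the graph have $m$ links and $\ell$ leaves. By (2), it is connected and $\ell\le3$. A vertex of degree $k\ge2$ has $\dim L_i=3k-3$, and its own links account for $k$ of these dimensions. A leaf measures only its link. Hence
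$$3n-6=\dim L(\mathcal V)\le m+\sum_i(2|\mathcal N_i|-3)+\ell\le5m-3n+3.$$

(Construction) Suppose that $3n-6$ pairs with independent rows are assigned to agents that have them in view, and that each agent receives between one and three pairs. Then $\dim L(S)\ge\max\{|S|,3|S|-6\}$, so (2) holds. We construct such assignments.

Let $\mathcal G_1=K_{1,3}$. For $k\ge2$, take a simple $3$-edge-connected cubic graph $H$ on $2k$ vertices, such as $K_4$ or a prism. Subdivide every edge once and delete one original vertex $z$. The result $\mathcal G_k$ has $n=5k-1$ vertices, $6k-3$ links and three leaves.

Assign to each leaf its link, to each vertex of degree two the three pairs in its view, and to each vertex of degree three the three pairs of its neighbors. These are $3n-6$ distinct pairs, and they form the square of $\mathcal G_k$. Their rows are independent once this square is shown to be generically rigid. For $k=1$ it is $K_4$.

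For $k\ge2$ we use the molecular theorem [19, 20]. It states that the square of a graph of minimum degree at least two is generically rigid in $\mathbb R^3$ if and only if the graph has six spanning trees that use each edge at most five times in total.

By $3$-edge-connectivity, a partition of $H-z$ into $t$ parts has at least $3(t-1)/2$ crossing edges. The Tutte–Nash-Williams theorem [16] therefore gives six spanning trees of $H-z$ that use each edge at most four times. Since $4(3k-3)=6(2k-2)$, each edge is used exactly four times. When an edge is subdivided, give both halves to its four trees, and give a different half to each of the other two trees. Each half is then used five times.

Thus $\mathcal G_k$ without its leaves has a rigid square. In the square of $\mathcal G_k$, each leaf is attached to this by three edges, which preserves rigidity.

Deleting $j\in\{1,2,3\}$ leaves of $\mathcal G_k$, $k\ge2$, removes three assigned pairs per leaf, and each parent keeps one pair. This gives $5k-1-j$ vertices and $6k-3-j$ links.

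Finally, for $k\ge1$, join a new vertex $x$ to two leaves $a,b$ of $\mathcal G_k$. Assign $\{x,a\}$ and $\{x,b\}$ to $x$, and assign to $a$ the pair formed by $x$ and the parent of $a$. Adding a vertex with three edges preserves independence. This gives $5k$ vertices and $6k-1$ links.

These graphs cover all $n\ge4$ and attain the bound. ∎

**Remark 1.** For generic $p$, $\dim L(S)$ is the rank, in the generic rigidity matroid, of the union of the complete graphs on the views of $S$. For $d\le3$, condition (2) says that at most one agent has no neighbor and that the submodular function $\dim L(S)-d|S|$ never falls below $-D$. It can therefore be tested with polynomially many rank evaluations [16]. For $d=3$, the recent preprints [22, 23] provide a combinatorial description of this matroid and a deterministic polynomial-time rigidity algorithm. No proof here depends on them.

## 4. Application to formation control

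### 4.1. Control objective

Consider agents $\dot p_i=u_i$ and a nondegenerate target framework $(\mathcal G,p^*)$. The desired shape is the manifold
$$\mathscr E=\{(Qp_i^*+t)_{i\in\mathcal V}:Q\in SO(d),\ t\in\mathbb R^d\}.$$
The spaces $L_i$, $B_i$ and $\mathcal T$ are now evaluated at $p^*$. In particular, $\mathcal T$ is the tangent space of $\mathscr E$ there.

Agent $i$ measures $y_i=(e_{ij})_{j\in\mathcal N_i}$. A *distributed law* has the form
$$u_i=f_i(y_i,\xi_i),\qquad\dot\xi_i=g_i(y_i,\xi_i).\tag{8}$$
Here $\xi_i$ is a private finite-dimensional state. The maps $f_i,g_i$ are $C^1$ and vanish when $p\in\mathscr E$ and $\xi_i=0$. The law is *static* if there are no internal states.

Let $\Gamma$ be $SO(d)$ or $O(d)$. A static law is *$\Gamma$-equivariant* if $f_i(Qy_i)=Qf_i(y_i)$ for all $Q\in\Gamma$. Each agent can then run it in its own frame. For $SO(d)$ the frames must be right-handed, while for $O(d)$ they may be arbitrary orthonormal frames.

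Write $x=(p,\xi)$. The law *stabilizes* the formation if there are $\mu,\gamma>0$ such that every solution starting sufficiently close to $(p^*,0)$ satisfies
$$\operatorname{dist}(x(t),\mathscr E\times\{0\})\le\mu e^{-\gamma t}\operatorname{dist}(x(0),\mathscr E\times\{0\}),\qquad t\ge0.\tag{9}$$

**Problem 1.** For which $(\mathcal G,p^*)$ does a stabilizing distributed law exist?

### 4.2. A distributed control law

Let $\delta_i=r_i(p)-r_i(p^*)$. Suppose that we have $N$ channels $(b_\alpha,l_\alpha)$, belonging to agents $i_\alpha$, whose matrix $M$ has nonzero leading principal minors. Write $l_\alpha=\lambda_\alpha^TR_{i_\alpha}$, and take $\kappa=\operatorname{diag}(\kappa_\alpha)$ from Lemma 2.2. We use the law
$$u_i=-\sum_{\alpha:\,i_\alpha=i}\kappa_\alpha\,(\lambda_\alpha^T\delta_i)\,\beta_\alpha(y_i),\qquad\text{where }\beta_\alpha(y_i^*)=b_\alpha.\tag{10}$$
The maps $\beta_\alpha$ are chosen according to the family.

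- For the free family, $\beta_\alpha$ is constant.
- For $\mathcal B^O$, it is a fixed linear combination of the $e_{ij}$. The law is then $O(d)$-equivariant.
- For $\mathcal B^{SO}$, an agent with $d-1$ neighbors may also include the cross product of its $d-1$ displacement vectors. In the plane this means rotation by a right angle. The law is then $SO(d)$-equivariant.

In all cases the law is static and polynomial. As in [1], its coefficients are computed in advance from the target.

### 4.3. Stability analysis

**Lemma 4.1.** *The law (10) stabilizes the formation, and solutions starting near $p^*$ converge to a point of $\mathscr E$. Its Jacobian at $p^*$ has $D$ zero eigenvalues and $N$ distinct negative eigenvalues.*

*Proof.* The $N$ functions $\eta_\alpha=\lambda_\alpha^T\delta_{i_\alpha}$ vanish on $\mathscr E$ and have independent differentials at $p^*$. Near $p^*$, their zero set is therefore $\mathscr E$, and $\|\eta\|$ is comparable to the distance from $\mathscr E$. Along solutions,
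$$\dot\eta=-M(p)\kappa\eta,\qquad\|\dot p\|\le\text{const}\cdot\|\eta\|,$$
where $M(p)$ is continuous and $M(p^*)=M$.

A quadratic Lyapunov function for the Hurwitz matrix $-M\kappa$ shows that $\eta$ decays exponentially while $p$ stays in a small ball around $p^*$. The distance traveled in that time is $O(\|\eta(0)\|)$. A solution starting close enough therefore never leaves the ball, satisfies (9), and converges.

The Jacobian is $-\sum_\alpha\kappa_\alpha b_\alpha l_\alpha$, whose nonzero eigenvalues are those of $-M\kappa$. ∎

**Lemma 4.2.** *If some law (8) stabilizes the formation, then $(\mathcal G,p^*)$ is groupwise weakly rigid. If a static $SO(d)$- or $O(d)$-equivariant law does so, then (1) holds for $\mathcal B^{SO}$ or $\mathcal B^O$, respectively.*

*Proof.* In each case the derivative of $f_i$ at the target takes values in $B_i$. This is trivial if $B_i=\mathbb R^d$. Otherwise the vectors $e_{ij}$ are independent near the target, and their span is the fixed space of their stabilizer in $\Gamma$. Equivariance puts $f_i(y_i)$ in this span. Since $f_i(y_i^*)=0$, passing to the limit in the difference quotients proves the claim.

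Let $J$ be the closed-loop Jacobian, and identify $\mathcal T$ with $\mathcal T\times\{0\}$. Then $J\mathcal T=0$. Apply (9) to $x(0)=(p^*,0)+\varepsilon z$, divide by $\varepsilon$, and let $\varepsilon\downarrow0$. This gives
$$\operatorname{dist}(e^{tJ}z,\mathcal T)\le\mu e^{-\gamma t}\operatorname{dist}(z,\mathcal T).$$
Hence $J$ induces an injective map on the quotient by $\mathcal T$.

Fix $S$, and let $\Xi$ be the space of internal states of the agents outside $S$. Let $Y\supseteq\mathcal T$ be the subspace of $\mathbb R^{nd}$ annihilated by $L(S)$. By (R), each $v\in Y$ agrees with a trivial motion on the view of each $i\in S$. The derivatives of $f_i$ and $g_i$ therefore vanish on $Y\times\Xi$ for $i\in S$.

Thus $J$ maps $Y\times\Xi$ into $B(\mathcal V\setminus S)\times\Xi$. Injectivity modulo $\mathcal T$ yields
$$nd-\dim L(S)=\dim Y\le\dim(\mathcal T+B(\mathcal V\setminus S)),$$
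which is (1). ∎

We can now answer Problem 1.

**Theorem 4.3 (main theorem).** *Let $\mathcal G$ be any directed graph on $n\ge d+1$ vertices, and let $p^*$ be generic in $\mathbb R^d$, $d\ge2$. The following are equivalent:*

(i) *some distributed law (8), with or without internal states, stabilizes the formation;*

(ii) *$(\mathcal G,p^*)$ is groupwise weakly rigid, that is, (2) holds for every $S\subseteq\mathcal V$;*

(iii) *a static polynomial law of the form (10) stabilizes the formation.*

*If $d\le3$, or if no agent has between $1$ and $d-2$ neighbors, the law in (iii) can be chosen $SO(d)$-equivariant.*

*Proof.* Lemma 4.2 gives (i)⇒(ii). Theorem 3.6(a) and Lemma 4.1 give (ii)⇒(iii), and Theorem 3.6(b) gives the equivariant version. The implication (iii)⇒(i) is immediate. ∎

With mutual sensing, neither genericity nor a restriction on degrees is needed.

**Theorem 4.4.** *Let $\mathcal G$ be undirected and $(\mathcal G,p^*)$ nondegenerate. A stabilizing law exists if and only if the framework is groupwise weakly rigid, and it can then be chosen static. A stabilizing static $SO(d)$- or $O(d)$-equivariant law exists if and only if the framework is groupwise weakly rigid for $\mathcal B^{SO}$ or $\mathcal B^O$, respectively.*

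*Proof.* Combine Lemma 4.2, Theorem 3.6(c) and Lemma 4.1. ∎

**Corollary 4.5.** *Let $p^*$ be generic.*

(i) *Every $d$-connected undirected graph admits a stabilizing static $O(d)$-equivariant law. For large $n$, some $(d-1)$-connected graph admits no stabilizing law (8).*

(ii) *The least number of undirected links admitting a stabilizing static $O(d)$-equivariant law lies between $(nd-D)/2$ and $\lceil nd/2\rceil$.*

(iii) *In $\mathbb R^3$, the least number of undirected links admitting a stabilizing law (8) is $\lceil(6n-9)/5\rceil$. It is attained by a static $SO(3)$-equivariant law.*

*Proof.* For a $d$-connected graph, $\mathcal B^O$ is the free family, so (i) follows from Theorems 3.7 and 4.4. The $d$-connected Harary graphs have $\lceil nd/2\rceil$ links, which gives the upper bound in (ii). Taking $S=\varnothing$ in (1) for $\mathcal B^O$ gives $\sum_i|\mathcal N_i|\ge N$, which is the lower bound. Part (iii) follows from Theorems 3.8 and 4.3. ∎

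In space, a common handedness alone therefore lowers the number of links needed by static frame-independent laws from about $3n/2$ to about $6n/5$.

### 4.4. The gain matrix problem

The non-gradient law of [1] is
$$u_i=-K_i\nabla_{p_i}V_i,\qquad V_i=\tfrac12\delta_i^T\Theta_i\delta_i,\tag{11}$$
with particular positive diagonal weights $\Theta_i$. The stability theorem there requires gains $K_i$ for which minus the Jacobian has $D$ zero eigenvalues and all others in the open right half-plane.

**Corollary 4.6.** *Let $\mathcal G$ be undirected and $(\mathcal G,p^*)$ nondegenerate.*

(i) *If the framework is not groupwise weakly rigid, the required gains exist for no choice of weights.*

(ii) *If it is groupwise weakly rigid, and either $d=2$ or every agent has at least $d$ neighbors, they exist for almost all positive definite $\Theta_1,\dots,\Theta_n$.*

*Proof.* The eigenvalue condition makes the Jacobian injective modulo $\mathcal T$. Thus (i) follows from the proof of Lemma 4.2.

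For (ii), take the channels of Theorem 3.6(c) for the free family. Put $Q_i=\partial r_i/\partial p_i$ at $p^*$. Its rank is $m_i=\min\{|\mathcal N_i|,d\}$. Agent $i$ has at most $\min\{d,\dim L_i\}$ channels, and under the hypotheses this is at most $m_i$.

After a small perturbation, the vectors $\lambda_\alpha$ of agent $i$ lie in an $m_i$-dimensional space $\Lambda_i$ such that $\Lambda_i^\perp$ is complementary to $\operatorname{range}Q_i$. Choose $\Theta_i\succ0$ making these two complementary spaces $\Theta_i$-orthogonal. Then $\Theta_i\operatorname{range}Q_i=\Lambda_i$, so $\lambda_\alpha=\Theta_iQ_ia_\alpha$ for some $a_\alpha\in\mathbb R^d$.

Now keep all $a_\alpha$ and $b_\alpha$ fixed and let the weights vary. The leading principal minors of $M$ are nonzero polynomials in the weights, so they are nonzero for almost all weights. For such weights, take $\kappa$ from Lemma 2.2 and set
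$$K_i=\sum_{\alpha:\,i_\alpha=i}\kappa_\alpha b_\alpha a_\alpha^T.$$
Then (11) has the same Jacobian as (10), and Lemma 4.1 applies. ∎

For instance, the planar star with five leaves in [1, Fig. 2(a)] is infinitesimally weakly rigid. Its leaves measure five independent quantities, whereas (1) requires seven. No gain matrix exists for it. The corollary does not decide whether the particular weights used in [1] are exceptional in (ii).

## 5. An example

Let $p_1^*=0$, and let $p_2^*,p_3^*,p_4^*$ be the standard basis of $\mathbb R^3$. Take
$$\mathcal N_1=\{2,3\},\qquad\mathcal N_2=\mathcal N_3=\{4\},\qquad\mathcal N_4=\{1\}.$$
There are only five arcs, so the sensing graph is not rigid. Only agent 1 can measure the distance between agents 2 and 3, and its own motion does not change that distance.

Write $\epsilon_{ij}=\frac12(\|e_{ij}\|^2-\|e^*_{ij}\|^2)$, and consider the $SO(3)$-equivariant law
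$$u_1=\epsilon_{12}e_{21}+\epsilon_{13}e_{31}+k\,\epsilon_{23}\,e_{21}\times e_{31},$$
$$u_2=\epsilon_{24}e_{42},\qquad u_3=\epsilon_{34}e_{43},\qquad u_4=\epsilon_{14}e_{14}.$$
Its linearization at the target is
$$\dot\epsilon_{12}=-\epsilon_{12}-\epsilon_{24},\qquad\dot\epsilon_{13}=-\epsilon_{13}-\epsilon_{34},\qquad\dot\epsilon_{23}=-\epsilon_{24}-\epsilon_{34},$$
$$\dot\epsilon_{24}=-2\epsilon_{24}-\epsilon_{14},\qquad\dot\epsilon_{34}=-2\epsilon_{34}-\epsilon_{14},\qquad\dot\epsilon_{14}=-\epsilon_{14}-k\epsilon_{23}.$$
The characteristic polynomial is
$$(s+1)^2(s+2)(s^3+3s^2+2s+2k),$$
so the tetrahedron is stabilized exactly when $0<k<3$.

Agent 1 responds to the error $\epsilon_{23}$ by leaving the plane of its view. This displaces agent 4, which in turn makes agents 2 and 3 correct their distance.

## 6. Conclusion

For generic targets in every dimension, groupwise weak rigidity characterizes the directed and undirected sensing graphs that admit local exponential stabilization at rest by time-invariant $C^1$ laws without communication. Static polynomial laws achieve everything that laws with memory can achieve in this class. In the plane and in space they need no aligned frames beyond a common handedness.

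The results are local, and the gains produced by Lemma 2.2 may be widely separated in magnitude. Two questions remain open: how to obtain well-conditioned gains, and whether (1) for $\mathcal B^{SO}$ is sufficient for generic directed frameworks in dimension $d\ge4$ when some agents have between $1$ and $d-2$ neighbors.
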